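# Exact Collapse Rates of Co-Evolving Generative Models without Mean Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Li introduced a system in which a multinomial text model and a conditional Gaussian image model retrain each other on batches of size $N$. Their acceleration theorem states that one round removes nearly the largest possible fraction $1/N$ of the text diversity, provided that the image means stay separated and the image model is updated sufficiently often. We remove both provisos and determine the long-run rates. Suppose that each round has $M$ text updates and $L$ image updates, in dimension $d$.

First, for all $M,L\ge1$, the text diversity almost surely either vanishes in finite time or equals $\exp(-(ML\gamma/2+o(1))t^2)$, with an explicit $\gamma\approx d(d+1)/(4N)$. Only the second case occurs if singular covariance estimates are discarded. Second, if $d\ge2$, $16M<d(2d+1)L$ and $N$ is large, the expected diversity is asymptotic to a constant multiple of the universal lower bound $(1-1/N)^{Mt}$. Thus, for $M=1$ and $d\ge3$, one image update per round suffices. Third, some condition on the schedule is necessary: the second conclusion fails when $M\ge C_*d^4L$, for an absolute constant $C_*$.

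## 1 Introduction

A generative model that is repeatedly fitted to its own samples loses diversity [1, 13]. Gao and Li [5] asked what happens when two models of different modalities supply each other's training data. They proved that a text update removes, in expectation, at most a fraction $1/N$ of the text diversity $H_t$. They also proved that a frozen image model can make this fraction arbitrarily small.

Their main theorem on the interacting system [5, Section 4.2] treats one text update per round. It assumes that the image covariances contract geometrically and that the image means stay at distance at least $\Gamma>0$ at every inner step. It concludes that the expected loss in a given round exceeds $(1-\varepsilon)H_t/N$ if that round contains sufficiently many image updates.

The separation hypothesis concerns a random trajectory, and no initialization guarantees it, because refitted means have Gaussian laws. The theorem also gives no rate for a fixed schedule, such as simple alternation. This leaves three questions. (i) *How fast does a typical run collapse under a fixed schedule?* (ii) *Can a fixed schedule attain the extremal rate in expectation, without separation?* (iii) *Does every schedule attain it?*

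### 1.1 Contributions

(i) *We find the exact almost sure rate for every fixed schedule and every dimension.* The logarithm of the diversity is quadratic in time (Theorem 3.2), whereas it is at most linear under a frozen image model. The inequality of [5] holds at all late rounds, with an exponentially small $\varepsilon$ and as few as one image update per round (Theorem 3.3). The Matthew effect of [5] eventually reverses (Theorem 3.4).

(ii) *We match the lower bound on the expected diversity up to a constant factor.* Under an explicit condition on the schedule, this holds at all times, uniformly over initializations and large batch sizes (Theorem 4.2). The main tool is an upper bound for the overlap of two Gaussians that contracts in expectation under every refit (Proposition 4.1).

(iii) *We show that the schedule matters.* When text updates are too frequent, the expected diversity can decay with at most half the extremal exponent, however large the batch is (Theorem 4.3).

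### 1.2 Notations

We write $\Sigma\succ0$ for positive definiteness, $I$ for the identity matrix, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. A nondegenerate Gaussian law and its density share one symbol. For probability measures, $\|q-q'\|_1$ is the $L^1$ distance and $B(q,q')=\int\sqrt{dq\,dq'}$ is the Hellinger affinity. Throughout, $\lambda=1-1/N$.

## 2 Problem Setup: Training Procedure and Diversity Measures

### 2.1 The Training Procedure

The state consists of a probability vector $p$ on $K\ge2$ texts and Gaussian laws $q_i=\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^d$. Put
$$r=\sum_i p(i)q_i,\qquad Z_i=\frac{d(p(i)q_i)}{dr},$$
so that $Z_i(y)$ is the posterior probability of text $i$ given the image $y$. A *batch* consists of $N$ independent pairs, each made of a label $i\sim p$ and an image $y\sim q_i$. Every update uses a fresh batch.

- A *text update* replaces $p(i)$ by $p^+(i)=N^{-1}\sum_{\alpha=1}^N Z_i(y_\alpha)$.
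- An *image update* refits every text $i$ that occurs $N_i\ge m$ times in the batch. It replaces $\mu_i$ and $\Sigma_i$ by the sample mean and unbiased sample covariance of those $N_i$ images. Other texts keep their Gaussians.

Round $t$ performs $M\ge1$ text updates followed by $L\ge1$ image updates, and produces $(p_t,q_t)$. This is Algorithm 1 of [5] with $M_t=M$ and $N_t=L$. We always assume $N\ge d+1$, $p_0(i)>0$ and $\Sigma_{0,i}\succ0$.

The threshold $m$ specifies how small samples are treated, and we allow any $m\in\{2,\dots,d+1\}$. The choice $m=2$ refits whenever the sample covariance is defined, as in the proofs of [5]. The choice $m=d+1$ refits whenever it is nonsingular, so that the densities used in that algorithm always exist.

### 2.2 Diversity Measures

As in [5], the text and image diversities are
$$H(p)=1-\sum_i p(i)^2,\qquad H_t=H(p_t),\qquad D_t(i)=\operatorname{tr}\Sigma_{t,i}^{1/2}.$$
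We also use the *overlap* $\Omega(p,q)=\sum_{i\ne j}\mathbb E_r[Z_iZ_j]$. Since $\mathbb E_rZ_i=p(i)$, the vector $p$ is a martingale along the individual updates. Expanding $p^+(i)p^+(j)$ gives the recursion of [5, Section 3.1]:
$$\mathbb E[H(p^+)\mid p,q]=\lambda H(p)+\Omega(p,q)/N,\qquad 0\le\Omega(p,q)\le H(p).\tag{1}$$
In particular, $\mathbb EH_t\ge H_0\lambda^{Mt}$.

## 3 Image-Driven Acceleration along Individual Runs

### 3.1 Superexponential Collapse of the Text Model

We first show that collapse needs no hypothesis on the means. The initial Gaussians may even coincide. Proofs of the numbered results are in Appendix B.

**Proposition 3.1 (Unconditional collapse).** *There is $c=c(K,N)>0$ such that $\mathbb EH_t\le2(1-c)^{t-1}$ for $t\ge1$. Almost surely $p_t(i^\star)\to1$ for a random text $i^\star$, and $\mathbb P(i^\star=i)=p_0(i)$.*

To state the rate, define
$$\gamma_k=-\frac12\,\mathbb E\log\frac{\chi^2_{N-k}}{N-1}>0,\qquad \gamma=\sum_{k=1}^d\gamma_k,\qquad \sigma^2=\frac14\sum_{k=1}^d\operatorname{Var}\log\chi^2_{N-k}.$$
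For fixed $d$, we have $\gamma=d(d+1)/(4N)+O(N^{-2})$.

**Theorem 3.2 (Exact almost sure rate).** *Almost surely, for every $j\ne i^\star$, either $p_t(j)=0$ for all large $t$, or*
$$\lim_{t\to\infty}\frac{\log p_t(j)}{t^2}=-\frac{ML\gamma}{2}.$$
*If $m=d+1$, the first alternative has probability zero. In that case $t^{-2}\log H_t\to-ML\gamma/2$ almost surely, and*
$$t^{-3/2}\Big(\log H_t+\frac{ML\gamma}{2}t^2\Big)\ \Longrightarrow\ \mathcal N\Big(0,\frac{M^2L\sigma^2}{3}\Big).$$

For comparison, freeze the image model. A text update then multiplies $p(j)$ by at least
$$\min_\alpha\frac{q_j(y_\alpha)}{\max_kq_k(y_\alpha)}\ge\exp\Big(-C-C\sum_\alpha|\xi_\alpha|^2\Big),$$
where the $\xi_\alpha$ are the standard Gaussian vectors generating the batch. The law of large numbers gives $\liminf t^{-1}\log H_t>-\infty$. Interaction therefore changes the order of the collapse. There is no conflict with the lower bound on $\mathbb EH_t$, because that expectation is carried by rare runs.

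### 3.2 Saturation of the One-Round Bound

For $M=1$, let $\Delta_t=H_t-\mathbb E[H_{t+1}\mid p_t,q_{t-1}]$. As in [5], this averages over a block of image updates and the next text update. By (1), $\Delta_t\le H_t/N$.

**Theorem 3.3 (One image update saturates the bound).** *Let $M=1$ and $L\ge1$. Suppose that $K=2$ or that the initial Gaussians are pairwise distinct. Almost surely there is $c>0$ such that, for all large $t$,*
$$\Delta_t\ge\frac{1-e^{-ct}}{N}\,H_t.$$

Distinctness is a condition at time zero only, and it allows equal means. It serves to exclude two losing texts that share one Gaussian forever.

### 3.3 Reversal of the Matthew Effect

**Theorem 3.4 (Only the winning image model collapses).** *Almost surely, $t^{-1}\log D_t(i^\star)\to-L\gamma_1$, while $D_t(j)$ is eventually a positive constant for every $j\ne i^\star$.*

In [5, Section 5], rare texts are found to lose image diversity faster than dominant ones. That calculation applies while each text still receives many samples. In the long run the losing texts receive none, and their image models stop changing.

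## 4 Image-Driven Acceleration in Expectation

The expectation depends on the rare runs in which several texts survive, so it does not follow from Section 3. By (1), we need $\mathbb E\Omega$ to decay strictly faster than $\lambda^{Mt}$.

### 4.1 A Kernel That Contracts under Refitting

For $q=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, define
$$F_q(y)=(\det\Sigma)^{-1/4}\big(2+(y-\mu)^\top\Sigma^{-1}(y-\mu)\big)^{-(d+1)/2}.$$
Set $F_q=0$ if $\Sigma$ is singular. This function scales like $\sqrt q$ but has Cauchy tails. Put
$$a_d=\frac{d(2d+1)}{16}.$$

**Proposition 4.1 (Contraction under refitting).** *Let $d\ge2$, and let $\hat q$ be refitted from $n\ge2$ samples of $q$. There is $\kappa_n\in[0,1)$, depending only on $n$ and $d$, such that*
$$\mathbb EF_{\hat q}(y)\le\kappa_nF_q(y)\quad\text{for all }q\text{ and }y,\qquad \kappa_n=1-\frac{a_d}{n}+O_d(n^{-2}).$$

The inequality is pointwise and holds for every sample size. It can therefore be iterated even though the text model chooses the sample sizes adaptively. For $d\ge2$, it also gives the conclusion of [5] for a fixed round and $L\to\infty$, without either hypothesis (Remark B.1).

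### 4.2 The Extremal Rate under a Fixed Schedule

**Theorem 4.2 (Exact asymptotics of the expected diversity).** *Let $d\ge2$ and $M<a_dL$. There are $N_0$ and $C$, depending only on $K$, $d$ and $M$, with the following property. For every $N\ge N_0$ and every initial state, there is $A\in[H_0,C]$ such that*
$$0\le A-\lambda^{-Mt}\,\mathbb EH_t\le Ce^{-t/(40N)}\qquad\text{for all }t\ge0.$$
*In particular,*
$$H_0\Big(1-\frac1N\Big)^{Mt}\le\mathbb EH_t\le C\Big(1-\frac1N\Big)^{Mt}.$$

In the setting $M=1$ of [5], the condition reads $L\ge1$ for $d\ge3$ and $L\ge2$ for $d=2$. The rate has no $\varepsilon$ loss. The constant $C$ is valid even for identical initial Gaussians, where a frozen image model causes no collapse at all.

### 4.3 Necessity of the Conditions

The batch size must be large relative to $K$. To see this, start from uniform $p_0$ and identical Gaussians. Nothing changes until some image batch repeats a label, so $\mathbb EH_t\ge H_0(1-LN^2/(2K))_+^t$. If $K>LN^3/2$, this decays more slowly than $\lambda^{Mt}$.

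A restriction on $M/L$ is needed as well, even for large batches.

**Theorem 4.3 (Slower collapse under frequent text updates).** *There is an absolute constant $C_*$ with the following property. If $d\ge1$, $M\ge C_*d^4L$ and $N\ge N_1(d)$, then for every $K\ge2$ some initial state satisfies*
$$\mathbb EH_t\ge\frac{1}{32N^2}\,e^{-Mt/(2N)}\qquad\text{for all }t\ge0.$$

Since $\lambda^{Mt}\le e^{-Mt/N}$, the conclusion of Theorem 4.2 fails in this regime.

## 5 Related Work

### 5.1 Empirical studies

Degradation under recursive training is documented in [1, 13], and for vision-language and text-to-image models in [6]. The simulations in [5] already show acceleration with few image updates per round, a regime that the acceleration theorem there does not reach.

### 5.2 Theoretical studies

The closest work is [5], from which we take the model, the diversity measures and (1). If labels are observed exactly, the text update is the Wright–Fisher chain, whose heterozygosity decays by the factor $\lambda$ [4]. Rates for this chain as a model of collapse appear in [12, 14]. Recursive fitting of a single Gaussian is studied in [2, 10, 14]. The mixture in [14] has fixed weights, and the mixtures in [16] have fixed components. Recent theories of interacting models address cross-training [15], structured interaction [18], and local stability on networks with real data [17]. To our knowledge, none gives a rate for the present system, in which weights and components both evolve.

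### 5.3 Origin of the tools

The constants $\gamma_k$ are, up to sign, the Lyapunov exponents of Gaussian matrix products, as in Newman [9]. Bounding posterior overlap by the Hellinger affinity is the classical Bhattacharyya argument [7]. The shape of $F_q$ is suggested by Dufresne's identity [3] and its matrix version [11]. By these identities, the accumulated variance of a geometric Brownian motion has an inverse gamma or inverse Wishart law, which produces Student-type mixtures. We do not use the identities themselves.

## 6 Conclusion

Under every fixed schedule, co-evolution makes the text diversity collapse superexponentially along almost every run. The expected diversity attains the Wright–Fisher rate under an explicit condition on the schedule, and can miss it when text updates are too frequent.

Some questions about the expectation remain open. We locate the transition in $M/L$ only between the orders $d^2$ and $d^4$. Theorem 4.2 does not cover $d=1$ or $(d,M,L)=(2,1,1)$, and we have not estimated $N_0$. The results of Section 3 have none of these restrictions.

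## References

1. S. Alemohammad et al. Self-consuming generative models go MAD. ICLR, 2024.
2. Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, G. Gidel. On the stability of iterative retraining of generative models on their own data. ICLR, 2024.
3. D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.*, 1990.
4. W. J. Ewens. *Mathematical Population Genetics I*. Springer, 2004.
5. W. Gao, M. Li. Convergence dynamics and stabilization strategies of co-evolving generative models. arXiv:2503.08117.
6. Z. Hu, M. Rostami, J. Thomason. Multi-modal synthetic data training and model collapse: Insights from VLMs and diffusion models. arXiv:2505.08803.
7. T. Kailath. The divergence and Bhattacharyya distance measures in signal selection. *IEEE Trans. Commun. Technol.* 15, 1967.
8. R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
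9. C. M. Newman. The distribution of Lyapunov exponents: Exact results for random matrices. *Comm. Math. Phys.* 103, 1986.
10. J. Ott. Context collapse: In-context learning and model collapse. arXiv:2601.00923.
11. B. Rider, B. Valkó. Matrix Dufresne identities. arXiv:1409.1954.
12. M. E. A. Seddik et al. How bad is training on synthetic data? A statistical analysis of language model collapse. arXiv:2404.05090.
13. I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature* 631, 2024.
14. A. T. Suresh, A. Thangaraj, A. N. K. Khandavally. Rate of model collapse in recursive training. arXiv:2412.17646.
15. H. A. Vu, G. Reeves, E. Wenger. What happens when generative AI models train recursively on each other's outputs? ICLR, 2026.
16. T. Wang, A. Horiguchi, L. Pang, C. E. Priebe. LLM web dynamics: Tracing model collapse in a network of LLMs. arXiv:2506.15690.
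17. X. Wei, Y. Zhang, X. Zhang. Stability and diversity of networked self-consuming generative ecosystems. arXiv:2610.09409.
18. Y. Wu, K. Zhou, W. Su. When does model collapse occur in structured interactive learning? arXiv:2605.20151.

**Roadmap.** Appendix A collects facts on Gaussian refits and an inequality for averages. Appendix B.1 proves the results of Section 3, and Appendix B.2 proves those of Section 4.

## A Mathematical Background

### A.1 Gaussian Refits

We generate each label from an independent uniform variable. An image with label $i$ is generated as $\mu_i+\Sigma_i^{1/2}\xi$, with an independent standard Gaussian vector $\xi$. A refit from $n$ samples is then
$$\mu\leftarrow\mu+\Sigma^{1/2}\bar\xi,\qquad\Sigma\leftarrow\Sigma^{1/2}S\,\Sigma^{1/2},\tag{2}$$
where $\bar\xi$ and $S$ are the sample mean and covariance of the $\xi$'s.

We use the following standard facts [8, Chapter 3]. The vector $\bar\xi\sim\mathcal N(0,I/n)$ is independent of $S$. The law of $S$ is invariant under orthogonal conjugation, and $w^\top Sw\sim\chi^2_{n-1}/(n-1)$ for unit vectors $w$. For $n\ge d+1$, Bartlett's decomposition gives $S=GG^\top$ with $G$ lower triangular and with independent $u_k=G_{kk}^2\sim\chi^2_{n-k}/(n-1)$. Consequently,
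$$\det S=u_1\cdots u_d,\qquad(S^{-1})_{dd}=1/u_d.\tag{3}$$

**Lemma A.1.** *Almost surely, the following hold after every update, for all $i\ne j$.*

*(a) The diagonal entries of $\Sigma_i$ are positive.*

*(b) If $\Sigma_i$ or $\Sigma_j$ is singular, then $q_i$ and $q_j$ are mutually singular.*

*(c) If the initial Gaussians are pairwise distinct, then $q_i\ne q_j$.*

*Proof.* Given the labels, the refits in one batch are independent, so we may perform them one at a time. A refit multiplies each diagonal entry by a positive variable, which gives (a). The new mean has a law without atoms, which gives (c).

For (b), let $E$ be the affine support before a refit. The new support is the affine hull of the $n$ samples. If $n>\dim E$, it is almost surely $E$. Otherwise it has dimension $n-1<\dim E$, and it equals any prescribed affine subspace with probability zero. By induction, two texts never share a support other than $\mathbb R^d$. Finally, Gaussians with different supports are mutually singular, because the intersection of the supports is null for at least one of them. ∎

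### A.2 The Square Root of an Average

**Lemma A.2.** *Let $\bar X$ be the average of $N$ independent copies of $X\ge0$, where $\mathbb EX=1$. Then*
$$1-\mathbb E\sqrt{\bar X}\ge\frac{(\mathbb E|X-1|)^2}{8N+12},\tag{4}$$
*and, for $2\le T\le N$,*
$$1-\mathbb E\sqrt{\bar X}\ge\frac{T}{44N}\big(1-\sqrt T\,\mathbb E\sqrt X\big)_+.\tag{5}$$

*Proof.* Put $Y=X-1$. For all real $y$ we have $e^{-y}\ge1-y+y^2/(2+|y|)$. Together with Bernoulli's inequality, this gives
$$\mathbb Ee^{-s\bar X}=e^{-s}\big(\mathbb Ee^{-sY/N}\big)^N\ge e^{-s}\Big(1+s^2\,\mathbb E\frac{Y^2}{2N+s|Y|}\Big).$$
Insert this into $\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sx})s^{-3/2}ds$, and apply Jensen's inequality to the Gamma$(3/2)$ law of $s$:
$$1-\mathbb E\sqrt{\bar X}\ge\frac1{2\sqrt\pi}\int_0^\infty s^{1/2}e^{-s}\,\mathbb E\frac{Y^2}{2N+s|Y|}\,ds\ge\mathbb E\frac{Y^2}{8N+6|Y|}.$$
The function $y^2/(8N+6y)$ is convex on $[0,\infty)$, and $\mathbb E|Y|\le2$. This proves (4).

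On $\{X\ge T\}$ we have $Y\ge X/2\ge T/2$, so
$$\frac{Y^2}{8N+6Y}\ge\frac X2\cdot\frac{T/2}{8N+3T}\ge\frac{XT}{44N}.$$
Since $\mathbb E[X;X<T]\le\sqrt T\,\mathbb E\sqrt X$, inequality (5) follows. ∎

## B Proofs of Theorems

### B.1 Proofs of Theorems in Section 3

**Proof of Proposition 3.1.** The function $\Phi(p)=\min_i\sqrt{1-p(i)}$ is concave, so no update increases its expectation. Also
$$\Phi^2\le H\le2\Phi^2\le2\Phi.\tag{6}$$

Condition on the state before the last image update of round $t\ge1$. Let $k$ maximize $p_t(k)$. We may assume $p_t(k)<1$. With probability at least $K^{-N}$, all labels in this update equal $k$. Then $q_k$ is replaced by a refit $\hat q$, while the normalized mixture $\nu$ of the other components is unchanged. For an independent copy $\hat q'$ of $\hat q$,
$$\mathbb E\|\nu-\hat q\|_1\ge\tfrac12\,\mathbb E\|\hat q-\hat q'\|_1\ge c_N>0.$$
The last bound follows by projecting on the first coordinate and standardizing it. This leaves two independent refits of $\mathcal N(0,1)$, so $c_N$ depends only on $N$.

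The next text update multiplies $1-p_t(k)$ by $\bar X$, where $X=d\nu/dr$ and $\mathbb E_r|X-1|=p_t(k)\|\nu-\hat q\|_1$. By (4),
$$\mathbb E\Phi(p_{t+1})\le\Big(1-\frac{c_N^2K^{-N-2}}{8N+12}\Big)\mathbb E\Phi(p_t).$$
With (6), this proves the bound on $\mathbb EH_t$. The bounded martingale $p$ converges, and its limit has $H=0$, so the limit is a vertex of the simplex. Its mean is $p_0$, which gives the law of $i^\star$. ∎

**Proof of Theorems 3.2 and 3.4.**

*Step 1: eventually only the winner is sampled.* By (6), a batch drawn from $p$ contains a label other than the current leader with probability at most $NH(p)$. By Proposition 3.1 and (1), these probabilities have summable expectations. The Borel–Cantelli lemma gives a finite random $t_0$ after which every label equals $i^\star$.

After $t_0$, the laws $q_j$ with $j\ne i^\star$ are constant, and $D_t(j)>0$ by Lemma A.1(a). The winner follows (2) with $n=N$, so its rank no longer changes.

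*Step 2: the winner's image model.* Let $\bar\xi_\ell$ and $S_\ell$ be the sample mean and covariance of all $N$ standard Gaussian vectors in the $\ell$th image update. These pairs are i.i.d.

Fix a text $i$ and a coordinate vector $e$. Let $w_\ell$ be the unit vector along $\Sigma_i^{1/2}e$ just before that update. Since $S_\ell$ is independent of the past, the variables $w_\ell^\top S_\ell w_\ell$ are i.i.d. with law $\chi^2_{N-1}/(N-1)$. On $\{i^\star=i\}$, they are eventually the factors by which $e^\top\Sigma_ie$ changes. The strong law gives
$$t^{-1}\log\operatorname{tr}\Sigma_{t,i^\star}\to-2L\gamma_1.$$
As $\operatorname{tr}\Sigma\le(\operatorname{tr}\Sigma^{1/2})^2\le d\operatorname{tr}\Sigma$, Theorem 3.4 follows.

Almost surely, all standard Gaussian vectors of round $t$ satisfy $|\xi|^2=O(\log t)$. Hence $\mu_{t,i^\star}$ converges to a limit $\mu_\infty$, and the images of round $t$ converge to $\mu_\infty$ as well. If the winner's covariance is nonsingular, then
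$$\tfrac12\log\det\Sigma_{t,i^\star}=\sum_{\ell\le Lt}Y_\ell+O(1),\qquad Y_\ell=\tfrac12\log\det S_\ell.\tag{7}$$
Here and in Step 3, implied constants are random and finite. By (3), the $Y_\ell$ are i.i.d. with mean $-\gamma$ and variance $\sigma^2$.

*Step 3: the losing weights.* Fix $j\ne i^\star$. If $\Sigma_j$ or $\Sigma_{i^\star}$ is singular after $t_0$, then by Lemma A.1(b), $Z_j$ almost surely vanishes at the winner's images. So $p_t(j)$ becomes zero, and zero is absorbing.

It remains to treat the case in which both covariances are nonsingular and $p_t(j)>0$ for all $t$. The winner's images almost surely avoid the supports of all singular components. A late text update therefore satisfies
$$\frac{p^+(j)}{p(j)}=\frac1N\sum_{\alpha=1}^N\frac{q_j(y_\alpha)}{\sum_{k:\,\Sigma_k\succ0}p(k)q_k(y_\alpha)}.\tag{8}$$
The numerators tend to $q_j(\mu_\infty)\in(0,\infty)$. In round $s+1$,
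$$\log q_{i^\star}(y_\alpha)=-\tfrac12\log\det\Sigma_{s,i^\star}+O(\log s)\to+\infty.$$
The other terms of the denominator are bounded, and $p(i^\star)\to1$. So the logarithm of (8) equals $\frac12\log\det\Sigma_{s,i^\star}+O(\log s)$. Summing over updates and using (7), we obtain
$$\log p_t(j)=M\sum_{s<t}\ \sum_{\ell\le Ls}Y_\ell+O(t\log t).\tag{9}$$
The strong law now gives the limit $-ML\gamma/2$.

If $m=d+1$, all components have positive densities, so no weight vanishes. By (6), formula (9) then holds for $\log H_t$ too. Its main term is a weighted sum of i.i.d. variables with weights $O(t)$, mean $-ML\gamma t^2/2+O(t)$, and variance asymptotic to $M^2L\sigma^2t^3/3$. Lindeberg's theorem gives the Gaussian limit. ∎

**Proof of Theorem 3.3.** Let $J$ be the set of losing texts whose weights never vanish. If $J$ is empty, then $H_t=\Delta_t=0$ eventually. Otherwise, Step 3 above shows that the Gaussians indexed by $J\cup\{i^\star\}$ are nondegenerate and that $H_t\ge e^{-O(t^2)}$.

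*Step 1: two losing texts.* We claim that almost surely $q_j(\mu_\infty)\ne q_k(\mu_\infty)$ for distinct $j,k\in J$. This is vacuous for $K=2$. Otherwise Lemma A.1(c) applies, and two distinct Gaussian densities agree only on a Lebesgue null set.

Fix a deterministic round $s$ and a text $i$. On $\{\Sigma_{s,i}\succ0\}$, run (2) from $q_{s,i}$ with the inputs $(\bar\xi_\ell,S_\ell)_{\ell>Ls}$. The means converge, as before. Given the state at time $s$, the first increment of the mean is a nondegenerate Gaussian vector that is independent of all later increments. So the limit has a conditional density, and it avoids the null sets on which two of the densities at time $s$ agree. A union over $s$ and $i$ proves the claim.

By (8), a late update multiplies $p(j)/p(k)$ by a factor tending to $q_j(\mu_\infty)/q_k(\mu_\infty)\ne1$. Hence, by (6), $(p_t(j)\wedge p_t(k))/H_t\to0$ exponentially.

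*Step 2: the overlap.* By (1), $\Delta_t=(H_t-\bar\Omega_t)/N$, where $\bar\Omega_t=\mathbb E[\Omega(p_t,q_t)\mid p_t,q_{t-1}]$. This is a deterministic function of the state, and we bound it at a late state with leader $i^\star$.

The $L$ image batches contain another label with probability at most $LNH_t$. In that case we use $\Omega\le H_t$. Otherwise only the leader is refitted, say to $q'=\mathcal N(\mu',\Sigma')$, and (3) gives $\mathbb E\sqrt{\det\Sigma'}\le\sqrt{\det\Sigma_{t-1,i^\star}}$. Let
$$E=\{y:(y-\mu')^\top\Sigma'^{-1}(y-\mu')\le t^4\}.$$
For $j\in J$,
$$\mathbb E_r[Z_{i^\star}Z_j]\le p_t(j)q_j(E)+q'(E^c)\le CH_t\,t^{2d}\sqrt{\det\Sigma'}+2^{d/2}e^{-t^4/4},$$
where $C$ depends on $d$ and on the frozen densities. For $j,k\in J$ we use $\mathbb E_r[Z_jZ_k]\le p_t(j)\wedge p_t(k)$. Altogether, with a larger $C$,
$$\frac{\bar\Omega_t}{H_t}\le LNH_t+Ct^{2d}\sqrt{\det\Sigma_{t-1,i^\star}}+\frac{Ce^{-t^4/4}}{H_t}+\sum_{\substack{j,k\in J\\ j\ne k}}\frac{p_t(j)\wedge p_t(k)}{H_t}.$$
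Each term tends to zero at least exponentially, by Theorem 3.2, equation (7) and Step 1. ∎

### B.2 Proofs of Theorems in Section 4

**Proof of Proposition 4.1.** If $q$ is degenerate or $n\le d$, then $F_{\hat q}=0$. We set $\kappa_n=0$ for $n\le d$. Now let $n\ge d+1\ge3$. By affine equivariance we may take $q=\mathcal N(0,I)$. Put $b=(d+1)/2$ and $R=|y-\bar\xi|^2$.

*Step 1: an integral formula.* Condition on $\bar\xi$ and rotate $y-\bar\xi$ to the last coordinate axis. By (3),
$$\mathbb EF_{\hat q}(y)=\prod_{k<d}\mathbb Eu_k^{-1/4}\cdot\mathbb E\big[u_d^{\,b-1/4}(2u_d+R)^{-b}\big].$$
We use $x^{-b}=\Gamma(b)^{-1}\int_0^\infty s^{b-1}e^{-sx}ds$ together with
$$\mathbb E\big[u_d^{\,b-1/4}e^{-2su_d}\big]=\mathbb Eu_d^{\,b-1/4}\cdot\Big(1+\frac{4s}{n-1}\Big)^{-n/2-1/4},$$
$$\mathbb Ee^{-sR}=\Big(1+\frac{2s}n\Big)^{-d/2}\exp\Big(-\frac{s|y|^2}{1+2s/n}\Big).$$
The substitution $s=nz/(2(1-z))$ yields
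$$\mathbb EF_{\hat q}(y)=c_n\,\frac{(n/2)^b}{\Gamma(b)}\int_0^1z^{b-1}e^{g(z)}e^{-nz(2+|y|^2)/2}\,dz,$$
where $c_n=\mathbb Eu_d^{\,b-1/4}\prod_{k<d}\mathbb Eu_k^{-1/4}$ and
$$g(z)=nz+\Big(\frac n2-\frac54\Big)\log(1-z)-\Big(\frac n2+\frac14\Big)\log\Big(1+\frac{n+1}{n-1}z\Big).$$
Let $g_n=\sup_{[0,1)}g\ge0$. Extending the integral to $(0,\infty)$ proves the pointwise inequality with $\kappa_n=c_ne^{g_n}$.

*Step 2: the factor $c_n$.* Put $h=(n-1)/2$, so that $\mathbb Eu_k^s=h^{-s}\,\Gamma(\frac{n-k}2+s)/\Gamma(\frac{n-k}2)$. Rearranging the gamma factors gives
$$c_n=\mathbb Eu_1^{3/4}\prod_{k=2}^d\mathbb Eu_k^{1/4}.$$
Since $\log\mathbb Eu_k^s=(s^2-ks)/n+O(n^{-2})$, we get $c_n=1-a_d/n+O_d(n^{-2})$.

Every factor is at most $1$, by Jensen's inequality. Keeping the first two and using the log-convexity of $\Gamma$,
$$c_n\le\frac{h-1/2}{h-1/4}\cdot\frac{\Gamma(h+3/4)^2}{\Gamma(h+1/2)\,\Gamma(h+1)}\le\frac{2n-4}{2n-3}.$$
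It remains to show that $g_n=O(n^{-2})$ and that $g_n<\log\frac{2n-3}{2n-4}$.

*Step 3: the factor $e^{g_n}$.* Differentiation gives $g'=P/Q$, where
$$P(z)=-n(n+1)z^2+\tfrac{7n+3}{2}z-\tfrac32,\qquad Q(z)=(1-z)\big(n-1+(n+1)z\big).$$
The roots of $P$ are
$$z_\pm=\frac{7n+3\pm\sqrt{25n^2+18n+9}}{4n(n+1)}\in(0,3/n).$$
Hence $g_n=\max(0,g(z_+))$. Direct evaluation settles the three smallest cases.

| $n$ | $z_+$ (rounded) | $g(z_+)$ | $\log\frac{2n-3}{2n-4}$ |
|---|---|---|---|
| 3 | 0.8536 | $<0.34$ | $>0.40$ |
| 4 | 0.6616 | $<0.17$ | $>0.22$ |
| 5 | 0.5409 | $<0.10$ | $>0.15$ |

For $n\ge6$, concavity of $Q$ gives $Q\ge n-1-3/n-9/n^2\ge n-7/4$ on $[0,3/n]$. Also $25n^2+18n+9\le25n(n+1)$, so
$$\int_{z_-}^{z_+}P\,dz=\frac{n(n+1)}6(z_+-z_-)^3\le\frac{125}{48n}.$$
Therefore
$$g_n\le\frac{125}{48n(n-7/4)}\le\frac1{2n-3}<\log\frac{2n-3}{2n-4}.$$
The middle inequality is equivalent to $48n^2-334n+375\ge0$, which holds for $n\ge6$. ∎

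**Proof of Theorem 4.2.**

*Step 1: a supermartingale that dominates the overlap.* Let $\omega_d=\int(2+|y|^2)^{-d-1}dy$, which equals $\int F_q^2$ for every nondegenerate $q$. Define
$$\psi_{ij}=\omega_d^{-1}\int F_{q_i}F_{q_j}\,dy\in[0,1].$$
For nondegenerate $q$, the ratio $\sqrt q/F_q$ is bounded in terms of $d$. Together with Lemma A.1(b), this gives
$$B(q_i,q_j)\le C_d\,\psi_{ij}\qquad(i\ne j).\tag{10}$$
Redefine $\kappa_n=1$ for $n<m$, when no refit occurs. Refits are independent given the labels, so Proposition 4.1 and Tonelli's theorem show that an image update satisfies
$$\mathbb E[\psi_{ij}^{\rm new}\mid p,q,\text{labels}]\le\kappa_{N_i}\kappa_{N_j}\psi_{ij}\le\psi_{ij}.\tag{11}$$
Since $\sqrt{Z_iZ_j}\le1/2$, we have $2Z_iZ_j\le\sqrt{Z_iZ_j}$, and hence
$$\Omega(p,q)\le\sum_{i<j}\sqrt{p(i)p(j)}\,B(q_i,q_j).\tag{12}$$

Set $T=176(M+1)$ and assume $N\ge T$. Choose $\delta\in(0,1)$, depending only on $K,d,M$, such that
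$$K\delta\sqrt T\le\frac12,\qquad\frac{K\delta C_dT^{3/2}}{44}\le\frac1{40}.\tag{13}$$
Define
$$\varphi_{ij}(p)=\sqrt{p(i)p(j)}+\delta\sqrt{p(i)\wedge p(j)},\qquad V(p,q)=\sum_{i<j}\varphi_{ij}(p)\,\psi_{ij}.$$
Then $V\le K^2$, and $\Omega\le C_dV$ by (10) and (12). Each $\varphi_{ij}$ is concave. With (11), this makes $V$ a supermartingale along the individual updates.

We now start from $(p,q)=(p_t,q_{t-1})$. Let $q'=q_t$ be the result of the $L$ image updates, with kernels $\psi'_{ij}$, and let $p^+$ be the result of the next text update. Call a text $k$ *heavy* if $p(k)\ge\delta^2$. Call a pair heavy if it contains a heavy text, and *light* otherwise.

*Step 2: image updates contract heavy pairs.* If $k$ is heavy, then $\mathbb P(N_k<\delta^2N/2)\le e^{-\delta^2N/8}$. Since $N_k\le N$, Proposition 4.1 gives $\mathbb E\kappa_{N_k}\le1-a_d/N+O(N^{-2})$, with a constant depending only on $K,d,M$.

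Let $L_0\le L$ be the least integer with $a_dL_0>M$. As $16a_d$ is an integer, $a_dL_0\ge M+1/16$. Use the contraction in (11) for $L_0$ updates, and the supermartingale bound for the others. For $N\ge N_0(K,d,M)$, every heavy pair satisfies
$$\mathbb E\psi'_{ij}\le\Big(1-\frac{M+1/20}{N}\Big)\psi_{ij}.\tag{14}$$

*Step 3: the text update contracts light pairs.* Consider a light pair with $0<p(j)\le p(i)<\delta^2$. Pairs with a zero weight contribute nothing. Condition on $q'$, and put $r'=\sum_kp(k)q'_k$.

We have $p^+(j)=p(j)\bar X$ with $X=dq'_j/dr'$. By subadditivity of the square root and (10),
$$\beta:=\mathbb E_{r'}\sqrt X=B(q'_j,r')\le\sum_k\sqrt{p(k)}\,B(q_j',q_k')\le K\delta+C_d\sum_{k\text{ heavy}}\sqrt{p(k)}\,\psi'_{jk}.$$
Apply concavity to the first term of $\varphi_{ij}(p^+)$. Bound the second term by $\delta\sqrt{p^+(j)}$ and apply (5). Since $\varphi_{ij}(p)\le2\delta\sqrt{p(j)}$, we obtain
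$$\mathbb E[\varphi_{ij}(p^+)\mid q']\le\varphi_{ij}(p)\Big(1-\frac T{88N}\big(1-\sqrt T\beta\big)\Big).$$
Insert the bound on $\beta$. Using (13) and $\varphi_{ij}(p)\sqrt{p(k)}\le2\delta\,\varphi_{jk}(p)$, we get
$$\mathbb E[\varphi_{ij}(p^+)\mid q']\le\Big(1-\frac{M+1}N\Big)\varphi_{ij}(p)+\frac1{40KN}\sum_{k\text{ heavy}}\varphi_{jk}(p)\,\psi'_{jk}.$$

Multiply by $\psi'_{ij}\le1$ and sum over light pairs. Each heavy pair occurs in at most $K$ of the error terms. Using concavity for the heavy pairs themselves,
$$\mathbb E[V(p^+,q')\mid q']\le\Big(1-\frac{M+1}N\Big)\sum_{\text{light}}\varphi_{ij}(p)\psi'_{ij}+\Big(1+\frac1{40N}\Big)\sum_{\text{heavy}}\varphi_{ij}(p)\psi'_{ij}.$$
Average over $q'$ with (11) and (14). The remaining $M-1$ text updates do not increase $\mathbb EV$, so
$$\mathbb EV(p_{t+1},q_t)\le\rho\,\mathbb EV(p_t,q_{t-1}),\qquad\rho=1-\frac{M+1/40}N.\tag{15}$$
Since $\lambda^M\ge1-M/N$, we have $\rho\le\lambda^Me^{-1/(40N)}$.

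*Step 4: summation.* Let $o_s$ be the expected overlap just before text update number $s+1$. Iterating (1) gives
$$\lambda^{-Mt}\,\mathbb EH_t=H_0+\frac1N\sum_{s<Mt}\lambda^{-s-1}o_s.$$
For $Mt\le s<M(t+1)$ with $t\ge1$, Step 1 and (15) give $o_s\le C_dK^2\rho^{t-1}$. For $s<M$ we have $o_s\le1$. Thus $0\le\lambda^{-s-1}o_s\le C'e^{-t/(40N)}$ in all cases, with $C'=C'(K,d,M)$.

The right side of the identity therefore increases to a limit $A\ge H_0$. Its remainder after round $t$ is at most
$$\frac{MC'}{N}\cdot\frac{e^{-t/(40N)}}{1-e^{-1/(40N)}}\le80MC'e^{-t/(40N)}.$$
Taking $C=1+80MC'$ completes the proof. ∎

**Remark B.1.** Let $d\ge2$ and $M=1$, and fix $p_t$ with $H_t>0$. Whenever $p_t(i)>0$, we have $\mathbb E\kappa_{N_i}<1$. By (10)–(12), $\mathbb E[\Omega(p_t,q_t)\mid p_t,q_{t-1}]$ tends to zero exponentially in $L$, uniformly in $q_{t-1}$. Hence $\Delta_t>(1-\varepsilon)H_t/N$ for all large $L$. This holds for every $N\ge d+1$, without separation.

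**Proof of Theorem 4.3.** Start every text at $q_*=\mathcal N(0,I)$. Write $\pi=1-p(1)$ and take $\pi_0=1/(4N^2)$. We estimate the contribution of runs in which only text 1 is refitted and its Gaussian stays near $q_*$.

For $q=\mathcal N(\mu,\Sigma)$, put $\theta=(\mu,\Sigma-I)$ and $|\theta|^2=|\mu|^2+\|\Sigma-I\|_F^2$. Let $U=\{|\theta|\le\eta\}$, where $\eta\le1/8$ is an absolute constant chosen in Step 1.

*Step 1: text updates inside $U$.* Let $q\in U$. For integers $-2\le k\le4$, put $\Sigma^{(k)}=I+k(\Sigma-I)$. Gaussian integration gives
$$\int q_*^k\,q^{1-k}\,dy=\frac{(\det\Sigma)^{k/2}}{(\det\Sigma^{(k)})^{1/2}}\exp\Big(\frac{k(k-1)}2\mu^\top(\Sigma^{(k)})^{-1}\mu\Big)=1+O(\eta^2).$$
The implied constant is absolute, because the terms linear in the eigenvalues of $\Sigma-I$ cancel in the logarithm.

Let $r=(1-\pi)q+\pi q_*$ and $X=q_*/r$. For convex $f$, the quantity $\int rf(q_*/r)$ is convex in $r$, so it is bounded by the larger of its values at $r=q$ and $r=q_*$. Thus, uniformly in $\pi$,
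$$\mathbb E_r(X-1)^4=O(\eta^2),\qquad\mathbb E_rX^{-2}\le1+O(\eta^2).$$
Using $1/x=2-x+(x-1)^2/x$ and the Cauchy–Schwarz inequality, and taking $\eta$ small,
$$\mathbb E\frac1{\bar X}\le1+\Big(\frac{3\,\mathbb E_r(X-1)^4}{N^2}\Big)^{1/2}\big(\mathbb E_rX^{-2}\big)^{1/2}\le1+\frac1{4N}.\tag{16}$$

*Step 2: the probability of staying in $U$.* Refit from $N$ samples at $\theta\in U$, and write the new parameter as $\theta+\Xi$. Then $\mathbb E\Xi=0$, and with an absolute constant $C_1$,
$$\mathbb E|\Xi|^2=\frac{\operatorname{tr}\Sigma}N+\frac{(\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2}{N-1}\le\frac{C_1d^2}N.$$
Let $w=\eta^2-|\theta|^2\ge0$. Its increment is $\zeta=-2\langle\theta,\Xi\rangle-|\Xi|^2$. From $(w+\zeta)_+^2\ge w^2+2w\zeta+\zeta_+^2$ we get
$$\mathbb E(w+\zeta)_+^2\ge w^2-\frac{2C_1d^2w}N+\mathbb E\zeta_+^2.\tag{17}$$

Suppose that $N\to\infty$ and that the starting parameters converge to $\theta\in U$. By the central limit theorem, $\sqrt N\zeta$ converges in law to a centered Gaussian with variance
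$$4\Big(\mu^\top\Sigma\mu+2\operatorname{tr}\big[((\Sigma-I)\Sigma)^2\big]\Big)\ge2|\theta|^2.$$
Fatou's lemma gives $\liminf N\,\mathbb E\zeta_+^2\ge|\theta|^2$. By compactness, for $N\ge N_1(d)$ we have $\mathbb E\zeta_+^2\ge\eta^2/(4N)$ whenever $0\le w\le\eta^2/2$.

In that range, use $2C_1d^2w\le\eta^2/4+4C_1^2d^4w^2/\eta^2$ in (17). For $w>\eta^2/2$, use $w\le2w^2/\eta^2$. In both cases,
$$\mathbb E(w+\zeta)_+^2\ge\Big(1-\frac{C_2d^4}N\Big)w^2$$
with an absolute constant $C_2$. Enlarge $N_1(d)$ so that $C_2d^4/N\le1/2$.

The function $w_+^2$ vanishes outside $U$ and is largest at $\theta=0$. Iterating the last inequality for the chain killed on leaving $U$ gives
$$\mathbb P(\text{the first }Lt\text{ refits from }q_*\text{ stay in }U)\ge e^{-2C_2d^4Lt/N}.\tag{18}$$

*Step 3: coupling.* Consider an auxiliary system driven by the same randomness, except that every label in an image update is set to 1. In this system the path of $q_1$ is independent of the randomness in the text updates. Each text update multiplies $\pi$ by $\bar X$.

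Condition on a path as in (18). Then $\pi$ is a nonnegative martingale, and (16) gives $\mathbb E[1/\pi_t]\le e^{Mt/(4N)}/\pi_0$. By the inequalities of Doob and Markov, with probability at least $1/2$,
$$\max_{s\le t}\pi_s\le4\pi_0=N^{-2}\qquad\text{and}\qquad\pi_t\ge\frac{\pi_0}4\,e^{-Mt/(4N)}.$$

In the true system, let a label be 1 when its uniform variable is at most $p(1)$. On the event above, the two systems agree through round $t$ if all $NLt$ uniform variables of the image updates are at most $1-N^{-2}$. These variables are independent of the auxiliary system, and the probability in question is $(1-N^{-2})^{NLt}\ge e^{-2Lt/N}$. When this happens, $H_t\ge\pi_t$ by (6). Therefore
$$\mathbb EH_t\ge\frac{\pi_0}8\exp\Big(-\Big(\frac M4+2L+2C_2d^4L\Big)\frac tN\Big).$$
The theorem follows with $C_*=8(1+C_2)$. ∎
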